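# CHAIN AND RING FORMULATIONS FOR THE CAPACITATED NETWORK LOADING PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

The network loading problem asks for the cheapest integer numbers of facilities to install on the arcs of an undirected network so that given point-to-point demands can be routed, with splitting allowed and no routing costs. For two facility types, Magnanti, Mirchandani and Vachani showed that a linear program with exponentially many inequalities attains the Lagrangian bound obtained by dualizing flow conservation at every node. We strengthen this result for any number of facility types with divisible capacities.

For integer demands, we construct a linear program whose value is at least the stronger Lagrangian bound that retains flow conservation at the nodes of degree two. Its size is polynomial in the size of the network and in the largest capacity $C$, although the subproblems of that relaxation are NP-hard already for $C=6$. On rings, and more generally on cactus networks, we remove the gap altogether. For arbitrary rational demands, the convex hull of the feasible designs has an extended formulation of size $O(|N|^4R^2)$, where $N$ is the node set and $R$ is the ratio of the largest capacity to the smallest. These size bounds are polynomial in $C$ and $R$, not in their logarithms.

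---

An organization that leases a private communication network buys capacity in a few standard sizes, such as DS0 circuits and DS1 circuits that are 24 times as large. Because capacity comes in whole units, the linear programming relaxation of the design problem can fall well below the true cost. Magnanti, Mirchandani and Vachani (1991) compared two remedies: Lagrangian relaxation, which splits the network into single arcs, and valid inequalities. Their Theorem 8 states that the arc residual capacity inequalities give exactly the Lagrangian bound.

That theorem rests on a description of the convex hull of the Lagrangian subproblem. To obtain a better bound, it is natural to enlarge the subproblems from single arcs to *chains*, the paths whose interior nodes have degree two. We show that the chain subproblem is NP-hard, so a tractable description of its convex hull is not to be expected. We obtain the better bound nonetheless, because every feasible design can be routed in an orderly way on all chains at once, and these routings admit a small formulation.

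Throughout, each capacity divides the next larger one. Our two main results are the following.

- For any network with integer demands, a linear program of size polynomial in the network size and in $C$ is at least as strong as the chain relaxation (Theorem 6). If no node has degree two, its value is the bound of Magnanti, Mirchandani and Vachani. Otherwise it can be larger: on a ring with $C=24$, it gives the optimal value 23, whereas their bound is at most 12.
- For any cactus network, that is, one in which no arc lies on two cycles, a linear program of size $O(|N|^4R^2)$ solves the problem exactly (Theorem 9). With one facility type, the size depends on neither the capacity nor the demands.

Section 1 states the model and the Lagrangian bounds. Section 2 reviews earlier work and gives the example. Section 3 develops the formulations, and the last section lists open questions. We report no computational experiments.

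## 1. The Loading Problem: Formulation and Bounds

Let $(N,A)$ be a simple connected undirected network. Each commodity $k\in K$ has an origin $O(k)$, a different destination $D(k)$, and a rational demand $d_k>0$. No two commodities have the same unordered pair of ends. There are $m$ facility types with positive integer capacities $c_1<\dots<c_m=C$, each dividing the next, and $R=C/c_1$. A facility of type $t$ on arc $e$ costs $b_{et}\ge0$.

Give each arc a reference direction. Let $f^k_e$ be the net flow of commodity $k$ in that direction, and let $y_{et}$ be the number of facilities of type $t$ on the arc. The model is

$$\text{minimize }\sum_{e\in A}\sum_{t=1}^m b_{et}y_{et}$$

subject to

$$\sum_{e\text{ leaving }i}f^k_e-\sum_{e\text{ entering }i}f^k_e=\begin{cases}d_k&i=O(k)\\-d_k&i=D(k)\\0&\text{otherwise}\end{cases}\qquad i\in N,\ k\in K,\tag{1}$$

$$\sum_{k\in K}|f^k_e|\le\sum_{t=1}^m c_ty_{et}\qquad e\in A,\tag{2}$$

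$$y_{et}\ge0\text{ and integer}\qquad e\in A,\ 1\le t\le m,\tag{3}$$

$$|f^k_e|\le d_k\qquad e\in A,\ k\in K.\tag{4}$$

Let $z^*$ be the optimal value. A vector $y$ is a *feasible design* if $(f,y)$ is feasible for some $f$. The two facility problem of Magnanti, Mirchandani and Vachani has capacities 1 and $C$. They use a separate flow variable for each direction. Cancelling opposite flows preserves their constraints and their Lagrangian objective, so this difference affects no bound.

For $W\subseteq N$, let $X(W)$ be the set of solutions of (2)–(4) that satisfy (1) outside $W$. Let $z(W)$ be the best Lagrangian bound obtained by dualizing (1) at the nodes of $W$. By the theorem of Geoffrion (1974),

$$z(W)=\min\{\,b\cdot y:\ (f,y)\in\operatorname{conv}X(W),\ f\text{ satisfies (1) on }W\,\}.\tag{5}$$

Theorem 8 of Magnanti, Mirchandani and Vachani concerns $z(N)$.

Let $J$ be the set of nodes whose degree is not two. If the network is a ring (a single cycle), let $J$ consist of one arbitrary node. By (5), $z(N)\le z(J)\le z^*$. The arcs split into chains, each of which has its ends in $J$ and its interior nodes outside $J$. The two ends may coincide. The set $X(J)$ is a product of sets $X_H$, one for each chain $H$, where $X_H$ is defined by (2)–(4) on the arcs of $H$ and (1) at its interior nodes.

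An *extended formulation* of a set is a linear system whose solution set projects onto it. Its *size* is the number of its variables and constraints.

## 2. Earlier Approaches and Motivation

The single arc subproblem is well understood. Magnanti, Mirchandani and Vachani (1993) described its convex hull for one facility type, and Atamtürk and Rajan (2002) separated the inequalities in linear time. Frangioni and Gendron (2009) reached the same bound with a 0-1 reformulation of pseudopolynomial size. Wolsey and Yaman (2016) described the hull for any number of divisible capacities, and Chen and Dai (2019) gave combinatorial separation algorithms for it. Dash, Günlük and Wolsey (2016) treated two arbitrary capacities. Applied arc by arc, each of these descriptions yields $z(N)$.

Less is known for larger pieces of a network. Magnanti, Mirchandani and Vachani (1993) described the three-node problem with one facility type, and Hamid and Agarwal (2015) computed facets of the three-node problem with two. Akhavan Kazemzadeh et al. (2022) obtained stronger Lagrangian bounds for the fixed-charge model from node subproblems. Atamtürk and Günlük (2017) survey the known inequalities. In another direction, Gholami and Hajiaghayi (2026) proved an $O(\log|K|)$ approximation for nonuniform buy-at-bulk design relative to its natural linear program.

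Work on ring routing has minimized the largest arc load (Schrijver, Seymour and Winkler, 1998) or a linear routing cost (Shepherd and Zhang, 2001). We know of no earlier exact formulation of polynomial size for loading rings of arbitrary length with arbitrary demands, even with one facility type.

### An Example

Take a ring with $n$ nodes, $3\le n\le C$, and a unit demand between each pair of neighbors. Facilities of capacity 1 and $C$ both cost 1. A feasible design must connect all the nodes, and $n-1$ large facilities suffice. Hence $z^*=n-1$.

Now send half of each commodity each way around the ring, and put half of a large facility on every arc. On each arc, this point is the average of the empty solution and the solution in which one large facility carries all the commodities in full. Thus $z(N)\le n/2$.

Next raise the number of large facilities on every arc to $2/3$. Every cut contains at least two arcs and separates a demand between 1 and $C$. Every partition into three classes cuts at least three arcs, and so at least two large facilities. The point therefore satisfies all the cutset and three-partition inequalities of Magnanti, Mirchandani and Vachani (1991), numbered (8), (12) and (13) there.

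For $n=C=24$, the Lagrangian bound is thus at most 12, and their three classes of inequalities together give at most 16. Both formulations below give 23.

## 3.0 Polyhedral Results

We begin with two limits on what can be expected. The longer proofs are in the Appendix.

**Proposition 1.** *(a) Minimizing the Lagrangian objective over $X_H$, for given multipliers, is NP-hard even with one facility type of capacity 6 and integer demands of at most 3.*

*(b) The loading problem is NP-hard on the complete bipartite networks $K_{2,n}$, even with one facility type of capacity 3 and integer demands of at most 2.*

**Proof.** See the Appendix.

Suppose P $\ne$ NP. Part (a) then excludes an efficiently constructible formulation of $\operatorname{conv}X_H$. Part (b) shows that our exact results cannot extend to all series-parallel networks.

### 3.1 Facilities for a given load

For $\ell\ge0$, let

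$$Y(\ell)=\operatorname{conv}\{y\in\mathbb Z^m_+:\ c\cdot y\ge\ell\}.$$

We use the language of probability for finite convex combinations. For a random load $\ell$, the set $\mathbb E\,Y(\ell)$ is the corresponding weighted Minkowski sum. The next proposition uses the familiar periodicity of knapsack sets with divisible coefficients (see Pochet and Wolsey, 1995).

**Proposition 2.** *Write a random load as $\ell=Cq+r$, with $q$ a nonnegative integer and $0\le r<C$. Let $\bar q=\mathbb E\,q$ and $\pi_s=\Pr(\lceil r\rceil=s)$. Then $y\in\mathbb E\,Y(\ell)$ if and only if there are $x,v\ge0$ with*

$$\begin{aligned}\sum_t c_tx_t&=C\bar q,\\ \sum_t v_{st}&=\pi_s+\sum_{t:\,s+c_t\le C}v_{s+c_t,t}&&(s=1,\dots,C),\\ y_t&\ge x_t+\sum_s v_{st}&&(t=1,\dots,m).\end{aligned}\tag{6}$$

**Proof.** Let $\Delta=\{x\ge0:c\cdot x=C\}$. Its vertices are integral, so $Y(r)+q\Delta\subseteq Y(Cq+r)$.

Any collection of facilities of total capacity at least $C$ contains a subcollection of capacity exactly $C$. Indeed, if we take the facilities in decreasing order of capacity, the amount still missing is always a multiple of the next capacity. Removing $q$ such subcollections proves the reverse inclusion. Consequently $\mathbb E\,Y(\ell)=\bar q\Delta+\mathbb E\,Y(r)$, and the first line of (6) describes $\bar q\Delta$.

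The second line says that $v$ is a flow with supplies $\pi_s$ and sink 0 in the acyclic graph that has an edge of type $t$ from $s$ to $\max(s-c_t,0)$. A path from $s$ to 0 lists facilities of total capacity at least $s$, and every collection of that capacity contains such a list. By path decomposition, the vectors that dominate $(\sum_s v_{st})_t$ for some such flow form exactly $\mathbb E\,Y(\lceil r\rceil)=\mathbb E\,Y(r)$. ⊗

System (6) is linear in $\bar q$ and $\pi$. A formulation therefore needs to record only the mean load of each arc and the distribution of its residue modulo $C$.

### 3.2 The chain formulation

Number the nodes of a chain $0,\dots,n$, and direct arc $e$ from $e-1$ to $e$. Constraints (1) and (4) make the flow of commodity $k$ on the chain an affine function of one number $\xi_k$. There are three cases.

- A *local* commodity $(i,j)$ has both of its ends $i<j$ in the interior. Put $I_k=\{i+1,\dots,j\}$.
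- An *entering* commodity has exactly one interior end $i$. Put $I_k=\{i+1,\dots,n\}$.
- A *through* commodity has no interior end.

In the first two cases, $0\le\xi_k\le d_k$, and $|f^k_e|$ equals $d_k-\xi_k$ on $I_k$ and $\xi_k$ elsewhere. In the third, $-d_k\le\xi_k\le d_k$ and $f^k_e=\xi_k$ on every arc.

We call $\xi$ a *routing*. Its loads $\ell_e=\sum_k|f^k_e|$ satisfy $\ell_1=\sum_k|\xi_k|$ and, at each interior node $v$,

$$\ell_{v+1}-\ell_v=\sum_{k:\ \min I_k=v+1}(d_k-2\xi_k)\ -\sum_{k:\ \max I_k=v}(d_k-2\xi_k).\tag{7}$$

A routing is *uncrossed* if any two distinct local commodities $k,k'$ satisfy:

**(U1)** if $I_k\cap I_{k'}=\emptyset$, then $\xi_k=0$ or $\xi_{k'}=0$;

**(U2)** if $I_{k'}\subseteq I_k$, then $\xi_{k'}=0$ or $\xi_k=d_k$.

The exchange in the next proof is the standard one for rings (Schrijver, Seymour and Winkler, 1998). It remains valid when the chain lies in an arbitrary network.

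**Proposition 3.** *If a design admits a flow satisfying (1) and (2), then it admits one that also satisfies (4) and is uncrossed on every chain.*

**Proof.** Choose a flow satisfying (1) and (2) that minimizes $\sum_{e,k}|f^k_e|$. The flow of each commodity is then acyclic, so it decomposes into simple paths and satisfies (4).

A path of a local commodity $k$ is of one of two kinds. The *inner* path is $I_k$. An *outer* path consists of the other arcs of the chain and a path $\Pi$ between nodes 0 and $n$ that uses no arc of the chain. (The path $\Pi$ is empty if these nodes coincide.) The outer paths carry $\xi_k$ units in total.

If (U1) fails, move a small amount $\varepsilon$ of each of $k$ and $k'$ from an outer path to the inner path. No load increases, and the load of arc 1 decreases.

If (U2) fails, move $\varepsilon$ of $k'$ from an outer path to its inner path. Also move $\varepsilon$ of $k$ from its inner path to the outer path with the same $\Pi$. No load increases, and the loads decrease on the nonempty set $I_k\setminus I_{k'}$.

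Either exchange contradicts the choice of the flow. ⊗

**Proposition 4.** *Suppose the demands and the numbers $u_1,\dots,u_n$ are integers. Every uncrossed routing with $\ell_e\le u_e$ for all $e$ is a convex combination of uncrossed routings that satisfy the same inequalities and whose components are multiples of $1/4$.*

**Proof.** See the Appendix.

Only $4C$ residues therefore matter. An uncrossed routing can be generated by a sweep that moves two pointers along the chain and remembers four residues. The possible sweeps are the paths of an acyclic graph, and this gives the following result.

**Theorem 5.** *Suppose the demands are integers. For every chain $H$ with $n$ arcs, there is a polyhedron $Q_H$ such that*

1. *$Q_H\subseteq\operatorname{conv}X_H$;*
2. *$Q_H$ contains every point of $X_H$ whose routing is uncrossed; and*
3. *$Q_H$ has an extended formulation of size $O(n^2(n+|K|)C^5)$, which can be constructed in time polynomial in $C$ and the input length.*

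**Proof.** See the Appendix.

Let **P(CH)** be the linear program that minimizes $b\cdot y$ subject to (1) at the nodes of $J$ and the formulation of $Q_H$ for every chain. Let $z_{\rm CH}$ be its value.

**Theorem 6.** *Suppose the capacities are divisible and the demands are integers. Then P(CH) has size $O(|A|\,|N|\,(|N|+|K|)\,C^5)$, and*

$$z(N)\le z(J)\le z_{\rm CH}\le z^*.$$

*If no chain has two local commodities, then $z_{\rm CH}=z(J)$. If the network is a ring, then $z_{\rm CH}=z^*$.*

**Proof.** The size bound follows by summing over the chains. Since $\operatorname{conv}X(J)=\prod_H\operatorname{conv}X_H$, part 1 of Theorem 5 and (5) give $z(J)\le z_{\rm CH}$. By Proposition 3 and part 2, every feasible design extends to a solution of P(CH). Hence $z_{\rm CH}\le z^*$.

If no chain has two local commodities, every routing is uncrossed. Then $Q_H=\operatorname{conv}X_H$, and $z_{\rm CH}=z(J)$.

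On a ring, the equations (1) at the single node of $J$ follow from those at the other nodes. Thus $X(J)$ is the feasible set of the problem, and $z(J)=z^*$. ⊗

Since P(CH) excludes no feasible design, we may add to it any valid inequality in the design variables. Its solutions already satisfy every inequality valid for a single arc. With the same cutset and three-partition inequalities added, it is therefore at least as strong as the full formulation of Magnanti, Mirchandani and Vachani.

### 3.3 The ring polyhedron

For rings we now give a different formulation. It allows arbitrary rational demands and depends on the capacities only through $R$. Divide all capacities and demands by $c_1$, so that the capacities are integers from 1 to $R$.

For distinct arcs $e,g$ of a ring with $n$ arcs, let $D_{eg}$ be the demand separated by deleting them. Okamura and Seymour (1981) proved that if all the origins and destinations lie on one face of a planar network, the demands can be routed fractionally exactly when every cut has capacity at least the demand it separates. On a ring it suffices to check the cuts with two arcs: over the maximal intervals of a node set, capacity is additive and separated demand is subadditive. Hence the feasible capacity vectors form the set

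$$U=\{u\in\mathbb Z^n_+:\ u_e+u_g\ge D_{eg}\text{ for all }e\ne g\}.$$

These constraints link every pair of arcs. We reduce them to a bipartite pattern by specifying the pair with the least slack. Clark, Colbourn and Johnson (1990) used a farthest pair in a similar way to find cliques in unit disk graphs.

Two distinct arcs $p,q$ divide the other arcs into two *sides*. Let $U_{pq}$ be the set of integer vectors with $0\le u_e\le\lceil\sum_kd_k\rceil$ for all $e$ and

$$u_p+u_q=\lceil D_{pq}\rceil,\tag{8}$$

$$u_e-u_q\ge\lceil D_{pe}-D_{pq}\rceil,\qquad u_e-u_p\ge\lceil D_{qe}-D_{pq}\rceil\qquad(e\ne p,q),\tag{9}$$

$$u_e+u_g\ge\lceil D_{eg}\rceil\qquad(e,g\text{ on opposite sides}).\tag{10}$$

**Proposition 7.** *Every $U_{pq}$ is contained in $U$, and every minimal member of $U$ belongs to some $U_{pq}$.*

**Proof.** Put $\sigma_{eg}=u_e+u_g-D_{eg}$. For integer $u$, (8) says that $0\le\sigma_{pq}<1$, and (9) says that $\sigma_{pe},\sigma_{qe}\ge\sigma_{pq}$. For $u\in U_{pq}$, it remains to check two arcs $e,g$ on the same side. Let $p,e,g,q$ occur in this cyclic order. Then

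$$D_{pg}+D_{eq}\ge D_{pq}+D_{eg},$$

because the difference is twice the demand joining the nodes between $p$ and $e$ to the nodes between $g$ and $q$. Therefore $\sigma_{eg}\ge\sigma_{pg}+\sigma_{eq}-\sigma_{pq}\ge\sigma_{pq}\ge0$.

Conversely, let $u$ be minimal in $U$. It satisfies the upper bounds and (10). Choose $p,q$ to minimize $\sigma_{pq}$, which gives (9). If $\sigma_{pq}\ge1$, we could lower a positive component of $u$. Hence (8) holds. ⊗

System (8)–(10) still contains odd cycles, but they all pass through $u_p$ or $u_q$. The next proposition deals with them. It is in essence a special case of the work of Gerards and Schrijver (1986), written compactly by the shortest path device of Yannakakis (1991). We include a direct proof.

Consider a directed graph with a root $o$, allowing loops and parallel edges. There is a variable $w_i$ for each node, with $w_o=0$, and one further variable $\tau$. Each edge $a=(i,j)$ has a slack

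$$\delta_a=w_j-w_i+h_a\tau-\beta_a.$$

Here $\beta_a$ is an integer, $h_a\in\{0,\pm1\}$, and $h_a=0$ unless $a$ meets the root. A closed walk through the root, with directions ignored, is *odd* if $\sum h_a$ is even and $\sum\beta_a$ is odd along it.

**Proposition 8.** *Suppose $P=\{(w,\tau):\delta\ge0\}$ is bounded. Its integer hull consists of the points of $P$ at which every odd walk has total slack at least 1. This hull has an extended formulation of size linear in the size of the graph.*

**Proof.** At an integer point, the total slack of a closed walk is congruent to $\tau\sum h_a-\sum\beta_a$ modulo 2. The inequalities are therefore valid.

Let $(w,\tau)\in P$ satisfy them, and write $\tau=\tau_0+\lambda$ with $\tau_0$ an integer and $0\le\lambda<1$. Each section of $P$ at an integer value of $\tau$ is integral, by total unimodularity. We may thus assume $\lambda>0$. It suffices to find $w'$, with $w'_o=0$, such that

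$$0\le w'_j-w'_i+\lambda\big(h_a(\tau_0+1)-\beta_a\big)\le\delta_a\qquad\text{for all }a=(i,j).\tag{11}$$

For then $(w'/\lambda,\ \tau_0+1)$ and $((w-w')/(1-\lambda),\ \tau_0)$ lie in $P$, and $(w,\tau)$ is a convex combination of them.

Let $\gamma$ be the signed incidence vector of a simple cycle traversed in either direction. Let $\delta^+$ and $\delta^-$ be the total slacks of its forward and backward edges. Put $G=\gamma\cdot h$ and $M=G\tau_0-\gamma\cdot\beta$. These are integers, and $\delta^+-\delta^-=M+\lambda G$. Also $|G|\le2$, since at most two edges of the cycle meet the root.

By the negative cycle criterion, the difference constraints (11) are feasible if $\delta^+\ge\lambda(M+G)$ for every such cycle. This is clear if $M+G\le0$. If $M\ge0$, it follows from $\delta^+\ge M+\lambda G$. The only other case is $M=-1$, $G=2$. The cycle is then an odd walk, so $\delta^++\delta^-\ge1$. Adding $\delta^+-\delta^-=2\lambda-1$ gives $\delta^+\ge\lambda$, as required.

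For the formulation, introduce variables $\varphi(i,\alpha,\alpha')$, with $\alpha,\alpha'$ taken modulo 2. Require $\varphi(o,0,1)-\varphi(o,0,0)\ge1$ and, for all $a=(i,j)$ and all $\alpha,\alpha'$,

$$|\varphi(j,\alpha+h_a,\alpha'+\beta_a)-\varphi(i,\alpha,\alpha')|\le\delta_a.$$

By shortest path duality, such $\varphi$ exists exactly when every odd walk has total slack at least 1. ⊗

**Theorem 9.** *For a cactus network with divisible capacities and arbitrary positive rational demands, the convex hull of the feasible designs has an extended formulation of size $O(|N|^4R^2)$. The formulation can be constructed, and the loading problem solved, in time polynomial in $R$ and the input length.*

**Proof.** First consider a ring with $n$ arcs. Fix $p,q$ and $\rho\in\{0,\dots,R-1\}$, and consider the members of $U_{pq}$ with $u_p=R\tau+\rho$ for an integer $\tau$. Eliminate $u_q$ by (8). Put $\hat u_e=u_e$ on one side and $\hat u_e=-u_e$ on the other. The bounds on $u_p$ and $u_q$ become integer bounds on $\tau$. Every other constraint takes one of the forms

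$$\hat u_e\ge\hat u_g+\beta,\qquad\hat u_e\ge hR\tau+\beta,\qquad\hat u_e\le hR\tau+\beta,\tag{12}$$

with $\beta$ an integer and $h\in\{0,\pm1\}$.

Following Conforti et al. (2009), introduce $w_{es}=\lfloor(\hat u_e+s)/R\rfloor$ for $s=0,\dots,R-1$. Extend the notation to all integers $s$ by $w_{e,s+R}=w_{es}+1$. The integer solutions of

$$w_{e0}\le w_{e1}\le\dots\le w_{e,R-1}\le w_{e0}+1$$

correspond one-to-one to the integers $\hat u_e=\sum_{s=0}^{R-1}w_{es}$. The constraints (12) are equivalent, respectively, to

$$w_{es}\ge w_{g,s+\beta},\qquad w_{es}\ge h\tau+\Big\lfloor\frac{\beta+s}{R}\Big\rfloor,\qquad w_{es}\le h\tau+\Big\lfloor\frac{\beta+s}{R}\Big\rfloor$$

for $s=0,\dots,R-1$. One direction is the monotonicity of the floor function, and the other follows by summing over $s$. The resulting system is bounded, has $O(n^2R)$ constraints, and has the form required by Proposition 8.

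Let $\Phi(u)$ list, for every arc, the quotient $\lfloor u_e/R\rfloor$ and the indicator vector of $u_e\bmod R$. The difference $w_{es}-w_{e,s-1}$ equals 1 if $R$ divides $\hat u_e+s$, and 0 otherwise. The residues of $u_p$ and $u_q$ are fixed. Thus $\Phi(u)$ is an affine function of $(w,\tau)$, and Proposition 8 gives a formulation of size $O(n^2R)$ for the convex hull of these vectors $\Phi(u)$.

There are $O(n^2R)$ choices of $(p,q,\rho)$. The convex hull of a union of polytopes has a formulation of size linear in the total size of their formulations (Balas, 1998). We thus obtain a formulation of size $O(n^4R^2)$ for the set of vectors $\mathbb E\,\Phi(u)$, where $u$ is a random member of $U'=\bigcup U_{pq}$.

Append system (6) for each arc, with $R$ in place of $C$. By Proposition 2, the projection onto $y$ is

$$\operatorname{conv}\bigcup_{u\in U'}\ \prod_eY(u_e).$$

By Proposition 7, this is the convex hull of the feasible designs.

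In a cactus, every block is a ring or a single arc. All the simple paths of a commodity enter and leave each block at the same nodes. The set of feasible designs is therefore the product of the corresponding sets for the blocks, in each of which we merge commodities with equal ends. A block with one arc has a fixed load and is described by (6). Summing the sizes completes the proof. ⊗

Theorem 9 also strengthens formulations of general networks. Call a partition of $N$ into $n\ge3$ cyclically ordered classes a *ring partition* if every arc lies within one class or joins two consecutive classes. Contracting the classes gives a ring problem, whose design variables are the sums of the original ones over the arcs joining consecutive classes.

**Corollary 10.** *For any network and any given ring partition with $n$ classes, $O(n^4R^2)$ additional variables and constraints impose all the inequalities valid for the designs of the contracted problem. They exclude no feasible design.*

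**Proof.** Contraction takes a feasible design to a feasible design of the ring. Apply Theorem 9. ⊗

Every partition into three classes is a ring partition. In that case the corollary supplies the three-partition inequalities together with every other facet of the three-node design polyhedron.

## 4.0 Conclusions

For divisible capacities and integer demands, the comparison between linear programming and Lagrangian relaxation extends from single arcs to chains. The linear program has polynomial size for fixed $C$, even though the chain subproblem is NP-hard. On cactus networks, a linear program of size polynomial in $|N|$ and $R$ is exact.

Three questions remain. First, can the two facility problem on a ring be solved in time polynomial in the input length, with $C$ written in binary? Second, does Theorem 9 extend to rings with a bounded number of chords? Finally, the factor $C^5$ makes P(CH) too large to write down at telecommunications capacities. Can a smaller formulation, or a useful family of cutting planes, be extracted from it?

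## Appendix

### Proof of Proposition 1

We reduce from exact cover by 3-sets, which is NP-complete even when every element lies in exactly three sets (Gonzalez, 1985). By taking disjoint copies, we may assume that the number of elements is a multiple of 6. Both constructions have a node for each set, a node for each element, and a unit demand between each set and each of its elements.

**(a)** Arrange these nodes in the interior of a path, with the sets first. Add an entering commodity of demand 3 at each set node and of demand 1 at each element node. Consider the objective

$$\sum_e(6y_e-\ell_e)+\sum_{k\text{ entering}}\xi_k.$$

There are no through commodities, so this function is affine in $(\xi,y)$. The multipliers at node 0 can give $\xi$ any coefficients. Hence, up to a constant, it is a Lagrangian objective.

Its minimum is nonnegative. It is zero exactly when some routing has $\xi_k=0$ for all entering commodities and all loads divisible by 6. Suppose the entering values are zero, and let $S_v\in[0,3]$ be the sum of $\xi_k$ over the three local commodities at $v$. By (7), the load changes by $6-2S_v$ at a set node and by $2S_v-2$ at an element node.

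These changes are multiples of 6 exactly when $S_v\in\{0,3\}$ at every set and $S_v=1$ at every element. Such routings correspond to the exact covers, with $S_v=3$ at the chosen sets. For them, $\ell_1$ is the number of elements, which is also a multiple of 6. Thus the minimum is zero if and only if an exact cover exists.

**(b)** Join every set node and element node to two hubs. Give each element a demand of 2 with the first hub and of 1 with the second. Every facility costs 1. The demand ending at a set node is 3, and at an element node it is 6. A design therefore needs at least one facility per set and two per element.

If a design meets this bound, every arc is filled by the commodities that end at its non-hub node. So no commodity passes through another non-hub node, and each set sends all three of its units through one hub. The arc from an element to the first hub carries $2+j$ units, where $j\le3$ is the number of its sets that use this hub. The arc is full, so $j=1$, and these sets form an exact cover.

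Conversely, route the sets of an exact cover through the first hub and the other sets through the second. The resulting design meets the bound. ⊗

### Proof of Proposition 4

Fix every local commodity with $\xi_k\in\{0,d_k\}$ at its value. Restrict every through commodity to a half of $[-d_k,d_k]$ that contains its value. The routings that obey these restrictions and $\ell_e\le u_e$ form a polytope containing the given routing, and all of them are uncrossed. It suffices to show that the components of its vertices are multiples of $1/4$.

By (U1), the intervals of the unfixed local commodities meet pairwise, so they share an arc $p$. (If there are none, choose any arc.) For each unfixed commodity put $\eta_k=|f^k_p|\in[0,d_k]$. There are nodes $\alpha_k<p\le\beta_k$ such that $k$ carries $\eta_k$ on the arcs $\alpha_k+1,\dots,\beta_k$ and $d_k-\eta_k$ on the others. Thus

$$\ell_e=\text{integer}+\sum_ks_{ek}\eta_k,$$

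where $s_{ek}=1$ if $\alpha_k<e\le\beta_k$, and $s_{ek}=-1$ otherwise.

At a vertex, let $F$ be the set of unfixed commodities with $0<\eta_k<d_k$, and let $T=\{e:\ell_e=u_e\}$. We may assume $F\ne\emptyset$. The vector $\eta_F$ is the unique solution of a system

$$\sum_{k\in F}s_{ek}\eta_k=\text{integer}\qquad(e\in T).\tag{13}$$

Hence $T\ne\emptyset$. Reversing the chain if necessary, assume that the first arc $e_0$ of $T$ satisfies $e_0\le p$.

Deleting $T$ divides the sequence $0,\dots,n$ into *segments*. Form a directed graph with one vertex, called a *cell*, for each segment, except that the first and last segments share a cell. Each $k\in F$ is an edge with its tail at $\alpha_k$ and its head at $\beta_k$.

Subtracting the equations of two consecutive arcs of $T$ prescribes the net outflow of the segment between them, and the prescribed value is a multiple of $1/2$. System (13) is equivalent to these balance equations together with the equation for $e_0$. By total unimodularity, the balance equations have a solution $\eta^0$ in multiples of $1/2$.

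Their null space is the space of circulations, and uniqueness implies that its dimension is at most 1. If it is 0, then $\eta_F=\eta^0$. Otherwise $\eta_F=\eta^0+\mu\gamma$, where $\gamma$ is the signed incidence vector of a simple cycle, possibly a loop. The equation for $e_0$ shows that $\mu\theta$ is a multiple of $1/2$, where

$$\theta=\sum_{k\in F}s_{e_0k}\gamma_k.$$

By uniqueness, $\theta$ is a nonzero integer. It remains to prove that $|\theta|\le2$.

Since $e_0\le p\le\beta_k$, we have $s_{e_0k}=1$ exactly when the tail of $k$ lies in the first segment. Assign the term of $k$ in $\theta$ to the cell of its tail. The cycle has zero or two edge ends in each cell, so each cell contributes at most 2 in absolute value. Two tails in the same segment have opposite values of $\gamma$ and equal values of $s_{e_0k}$, so their terms cancel.

All tails are less than $p$ and all heads are at least $p$. A segment other than the first and last can therefore contribute only if it contains both $p-1$ and $p$, and it then contributes at most 1 in absolute value. If there is no such segment, only the shared cell contributes, and $|\theta|\le2$. If there is one, the last segment contains no tail. The shared cell then also contributes at most 1, and again $|\theta|\le2$. ⊗

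### Proof of Theorem 5

We describe a procedure with few states and take the path polytope of its state graph, in the manner of Martin, Rardin and Campbell (1990).

Let $E_k$ consist of the multiples of $1/4$ in the range of $\xi_k$ that satisfy $|\xi_k|<C$ or $|\xi_k|>d_k-C$. It has $O(C)$ members and contains 0 and $d_k$. A *residue* is a member of $\{0,\tfrac14,\dots,C-\tfrac14\}$, with arithmetic modulo $C$.

**The procedure.** A run keeps a pivot arc $p$, a stored residue $\rho$, two pointers $i,j$, and three residue registers $r,r',r''$. It *announces* a value for each $\xi_k$ and a residue for each arc. Whenever it announces $\xi_k$, it subtracts $|\xi_k|$ from $r''$.

*Start.* Choose $p,\rho,r$ freely, and set $i=1$, $j=p$, $r'=\rho$, $r''=r$. Announce 0 for each local commodity with $p\notin I_k$. Announce a member of $E_k$ for each through commodity, one at a time.

*Moves.* The unannounced local commodities are those $(i',j')$ with $i\le i'<p$ and $j\le j'<n$. Until $(i,j)=(p,n)$, make one of the following moves.

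- **Left** (if $i<p$). Announce $d_k$ for each unannounced commodity $k=(i,j')$. Pass node $i$.
- **Right** (if $j<n$). Announce 0 for each unannounced commodity $(i',j)$. Pass node $j$.
- **Both** (if $i<p$ and $j<n$). Announce a member of $E_k$ for the commodity $k=(i,j)$, if it exists. Announce the full demand for the other unannounced commodities $(i,j')$, and 0 for the other unannounced commodities $(i',j)$. Pass both nodes.

Pointer $i$ uses register $r$, and pointer $j$ uses register $r'$. To *pass* a node $v$, first announce the content of its register as the residue of arc $v$. Then announce a member of $E_k$ for each entering commodity at $v$, add the right side of (7) to the register, and increase the pointer by 1.

*End.* Announce $r'$ as the residue of arc $n$. Accept if $r=\rho$ and $r''=0$.

**The state graph.** The run need not rem(ember earlier announcements in order to evaluate (7). Consider a local commodity that has an end at a node being passed and was announced before the current move. Its value is 0 if $p\notin I_k$. Otherwise it is either $(i,j')$ with $j'<j$, and has value 0, or $(i',j)$ with $i'<i$, and has value $d_k$. The local terms of a move can therefore be added in one step, followed by one step for each entering commodity.

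A state consists of $p,i,j$, four residues, and the position within the start or the current move. There are $O(n^2(n+|K|)C^4)$ states, each with $O(C)$ possible steps. Thus the accepted runs are the source-sink paths of an acyclic graph with $O(n^2(n+|K|)C^5)$ edges. Every such path announces each quantity exactly once.

**Claim 1.** *In an accepted run, the announced residues are those of the loads of the announced routing.*

The condition $r''=0$ says that the initial value of $r$ is congruent to $\sum_k|\xi_k|=\ell_1$. By (7), $r$ then follows $\ell_1,\dots,\ell_p$. The condition $r=\rho$ gives $\rho\equiv\ell_p$, so $r'$ follows $\ell_p,\dots,\ell_n$.

**Claim 2.** *Every uncrossed routing with $\xi_k\in E_k$ for all $k$ is announced by an accepted run.*

By (U1), we can choose $p$ in the interval of every local commodity with $\xi_k>0$. Start with the true residues of $\ell_1$ and $\ell_p$. We show that some move always agrees with $\xi$.

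If $i=p$, Right agrees, and if $j=n$, Left agrees. Otherwise, suppose neither agrees. Then there are unannounced commodities $k=(i,j')$ with $\xi_k<d_k$ and $k'=(i',j)$ with $\xi_{k'}>0$. For every such choice, $I_{k'}\subseteq I_k$, so (U2) forces $k=k'=(i,j)$. Hence Both agrees with $\xi$. The final tests hold because the starting residues were correct.

**The formulation.** Take a nonnegative unit flow from source to sink in the state graph. By path decomposition, it is the mean of a random accepted run. Each of $f^k_e$, $|f^k_e|$ and the residue $r_e$ of arc $e$ is determined by a single announcement. Therefore $\mathbb E f^k_e$, $\mathbb E\,\ell_e$ and the distribution of $r_e$ are linear functions of the unit flow.

Set the flow variables of the chain equal to $\mathbb E f^k_e$. Impose (6) on each $y_e$, using the distribution of $r_e$ and $\bar q=(\mathbb E\,\ell_e-\mathbb E\,r_e)/C$. Let $Q_H$ be the projection of this system onto $(f,y)$. This proves part 3.

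By Claim 1 and Proposition 2, every point of $Q_H$ lies in

$$\mathbb E\Big[\{f(\xi)\}\times\prod_eY(\ell_e(\xi))\Big]$$

for some random routing $\xi$. Each set in brackets is contained in $\operatorname{conv}X_H$. This proves part 1.

For part 2, let $(f,y)\in X_H$ have an uncrossed routing $\xi$. By Proposition 4, applied with $u_e=c\cdot y_e$, and the convexity of $Q_H$, we may assume that every $\xi_k$ is a multiple of $1/4$.

Each $|\xi_k|$ is a convex combination of the smallest and the largest numbers in $[0,d_k]$ that are congruent to it modulo $C$. Choose between these two numbers at random with the corresponding weights, and keep the sign of $\xi_k$. The resulting routing has mean $\xi$ and has its components in the sets $E_k$. It is uncrossed, because the values 0 and $d_k$ do not change. By Claim 2, it is announced by a random accepted run.

The mean flow of this run is $f$, its mean loads are $\ell_e(\xi)$, and its residues are always those of $\xi$. For this run, system (6) therefore describes $Y(\ell_e(\xi))$, which contains $y_e$. Hence $(f,y)\in Q_H$. ⊗

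## References

AKHAVAN KAZEMZADEH, M. R., T. BEKTAŞ, T. G. CRAINIC, A. FRANGIONI, B. GENDRON, AND E. GORGONE. 2022. Node-Based Lagrangian Relaxations for Multicommodity Capacitated Fixed-Charge Network Design. *Discrete Applied Mathematics,* **308**, 255–275.

ATAMTÜRK, A., AND O. GÜNLÜK. 2017. Multi-Commodity Multi-Facility Network Design. arXiv:1707.03810.

ATAMTÜRK, A., AND D. RAJAN. 2002. On Splittable and Unsplittable Flow Capacitated Network Design Arc-Set Polyhedra. *Mathematical Programming,* **92**, 315–333.

BALAS, E. 1998. Disjunctive Programming: Properties of the Convex Hull of Feasible Points. *Discrete Applied Mathematics,* **89**, 3–44.

CHEN, W.-K., AND Y.-H. DAI. 2019. Combinatorial Separation Algorithms for the Continuous Knapsack Polyhedra with Divisible Capacities. arXiv:1907.03162.

CLARK, B. N., C. J. COLBOURN, AND D. S. JOHNSON. 1990. Unit Disk Graphs. *Discrete Mathematics,* **86**, 165–177.

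CONFORTI, M., M. DI SUMMA, F. EISENBRAND, AND L. A. WOLSEY. 2009. Network Formulations of Mixed-Integer Programs. *Mathematics of Operations Research,* **34**, 194–209.

DASH, S., O. GÜNLÜK, AND L. A. WOLSEY. 2016. The Continuous Knapsack Set. *Mathematical Programming,* **155**, 471–496.

FRANGIONI, A., AND B. GENDRON. 2009. 0-1 Reformulations of the Multicommodity Capacitated Network Design Problem. *Discrete Applied Mathematics,* **157**, 1229–1241.

GEOFFRION, A. M. 1974. Lagrangean Relaxation for Integer Programming. *Mathematical Programming Study,* **2**, 82–114.

GERARDS, A. M. H., AND A. SCHRIJVER. 1986. Matrices with the Edmonds–Johnson Property. *Combinatorica,* **6**, 365–379.

GHOLAMI, I., AND M. T. HAJIAGHAYI. 2026. Nonuniform Buy-at-Bulk Network Design: Tight Approximation and LP Integrality Gap. arXiv:2611.06894.

GONZALEZ, T. F. 1985. Clustering to Minimize the Maximum Intercluster Distance. *Theoretical Computer Science,* **38**, 293–306.

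HAMID, F., AND Y. K. AGARWAL. 2015. Solving the Two-Facility Network Design Problem with 3-Partition Facets. *Networks,* **66**, 11–32.

MAGNANTI, T. L., P. MIRCHANDANI, AND R. VACHANI. 1991. Modeling and Solving the Capacitated Network Loading Problem. Working Paper OR 239-91, MIT, Cambridge, MA.

MAGNANTI, T. L., P. MIRCHANDANI, AND R. VACHANI. 1993. The Convex Hull of Two Core Capacitated Network Design Problems. *Mathematical Programming,* **60**, 233–250.

MARTIN, R. K., R. L. RARDIN, AND B. A. CAMPBELL. 1990. Polyhedral Characterization of Discrete Dynamic Programming. *Operations Research,* **38**, 127–138.

OKAMURA, H., AND P. D. SEYMOUR. 1981. Multicommodity Flows in Planar Graphs. *Journal of Combinatorial Theory, Series B,* **31**, 75–81.

POCHET, Y., AND L. A. WOLSEY. 1995. Integer Knapsack and Flow Covers with Divisible Coefficients: Polyhedra, Optimization and Separation. *Discrete Applied Mathematics,* **59**, 57–74.

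SCHRIJVER, A., P. SEYMOUR, AND P. WINKLER. 1998. The Ring Loading Problem. *SIAM Journal on Discrete Mathematics,* **11**, 1–14.

SHEPHERD, F. B., AND L. ZHANG. 2001. A Cycle Augmentation Algorithm for Minimum Cost Multicommodity Flows on a Ring. *Discrete Applied Mathematics,* **110**, 301–315.

WOLSEY, L. A., AND H. YAMAN. 2016. Continuous Knapsack Sets with Divisible Capacities. *Mathematical Programming,* **156**, 1–20.

YANNAKAKIS, M. 1991. Expressing Combinatorial Optimization Problems by Linear Programs. *Journal of Computer and System Sciences,* **43**, 441–466.
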